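# Sign Leakage: A Sharp Learning-Rate Threshold for FRUGAL with SVD Projection and Exact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

FRUGAL saves optimizer memory by applying Adam to a projection of the gradient and signSGD to the residual. Its convergence theorem covers coordinate projections and a linear residual step, while its projection ablation favors SVD projection with the sign step. We show that the theorem cannot be extended to this configuration at the published learning rates, even with exact gradients. Let $\lambda$ be the ratio of the signSGD and Adam learning rates, and let $n$ be the projected dimension. For bias-corrected Adam restarted at each projection update, *the critical ratio is exactly $1/\sqrt{n-1}$*, for every rank below full and every update period. Below it, the method converges on smooth objectives bounded from below, up to a term proportional to Adam's $\varepsilon$. Above it, there is a least-squares problem on which all sufficiently small, non-summable step sizes drive the loss to infinity from every non-optimal start. With $\lambda$ fixed and $n$ large, divergence also occurs from suitable starts at condition number $1+O(n^{-1/2})$. At rank one with decaying steps, it occurs on $\frac12\|W\|_F^2$ itself. Projecting the sign step back onto the residual space removes the threshold and needs no additional state.

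## 1 Introduction

Adam (Kingma & Ba, 2015) stores two statistics per parameter, which is a large share of the memory used to train a language model. GaLore (Zhao et al., 2024) keeps these statistics only for the leading singular subspace of the gradient and discards the remainder. FRUGAL (Zmushko et al., 2025) hands the remainder to an optimizer with no state, in practice signSGD (Bernstein et al., 2018).

Theorem 5.2 of Zmushko et al. analyzes a momentum version of this framework under two structural restrictions: the projection selects coordinates, and the state-free step is linear. The best memory-efficient entry in their Table 1 has neither property. It combines SVD projection with signSGD, using equal learning rates for the two optimizers.

One might expect a guarantee for this variant at least when gradients are exact, since signSGD and momentum GaLore then both converge (Bernstein et al., 2018; He et al., 2025). However, the residual's orthogonality to the state-full subspace does not survive taking signs. The sign step can push against Adam inside that subspace, with up to $\sqrt{n-1}$ times Adam's strength. We call this effect **leakage**.

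**Contributions.** Our negative results all use exact gradients.

- We identify the critical ratio $1/\sqrt{n-1}$ for SVD projection with restarted Adam and $\varepsilon=0$ (Theorems 5.2 and 5.3). The published pre-training choice $\lambda=1$ exceeds it for all $n\ge3$.
- We show that good conditioning does not prevent divergence. For large $n$, condition number $1+O(n^{-1/2})$ suffices at every rank up to $n/2$, from a suitable start. At rank one, the divergent starts contain an open cone (Theorem 5.4). We also give a divergent rank-one trajectory on $\frac12\|W\|_F^2$ for schedules such as $\alpha/\sqrt k$ (Theorem 5.5).
- We show that every nonlinear entrywise state-free rule that respects signs fails in large dimension, when combined with SVD projection and a bounded state-full rule (Theorem 5.6).
- We prove exact-gradient convergence for every $\lambda>0$ with coordinate projections, with uniformly random projections, and with arbitrary projections after a one-line correction (Theorem 5.2).

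> **Algorithm 1** FRUGAL (State-Full, signSGD) on one matrix
>
> **Input:** $W_1\in\mathbb R^{n\times m}$, rank $1\le r<n$, period $T$, ratio $\lambda>0$, step sizes $\alpha_k>0$.
>
> For $k=1,2,\dots$:
> 1. Obtain the gradient, or an estimate of it, $G_k$ at $W_k$.
> 2. If $T$ divides $k-1$, choose $P_k\in\mathbb R^{n\times r}$ with $P_k^\top P_k=I$ and clear the state. Otherwise set $P_k=P_{k-1}$.
> 3. Set $Z_k=P_k^\top G_k$ and $R_k=G_k-P_kZ_k$.
> 4. Set $V_k=\texttt{State-Full}(Z_k)$.
> 5. Set $U_k=P_kV_k+\lambda\operatorname{sign}(R_k)$ and $W_{k+1}=W_k-\alpha_kU_k$.

## 2 Related work

**Guarantees for gradient splitting.** Nguyen & Nguyen (2025) prove convergence for momentum in a fixed subspace combined with SGD in its complement. Yang et al. (2026) allow refreshed dense bases, using a correction at stage boundaries, and also treat a Muon step in the subspace. Both analyses keep the residual step linear. Fira (Chen et al., 2024) rescales the columns of the residual, and Sun & Wei (2026) orthogonalize it. These operations preserve the residual space, so leakage does not arise for them.

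**Failures of subspace methods.** The closest negative result is due to He et al. (2025), who show that noise can occupy GaLore's SVD subspace and stall the method. PreFira (2026) obtains a similar stall for Fira. Both constructions depend on noise. Ours use *no noise, and the loss tends to infinity*.

**Failures of sign and adaptive methods.** The counterexamples of Reddi et al. (2018) for Adam, Karimireddy et al. (2019) for signSGD, and Parshakova et al. (2026) for Muon rely on varying losses, noise, or nonsmoothness. Gonon et al. (2026) show that constant-step Muon can miss the minimizer of an isotropic quadratic because its iterates stay on a lattice. Smirnova & Kravatskiy (2026) study the limits of composing an entrywise sign with Muon's spectral step. We study a different combination: *the sum of two steps computed from orthogonal parts of one gradient*.

## 3 Analysis and Motivation

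Throughout, $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. We set $\operatorname{sign}(0)=0$ and $J=\mathbf 1\mathbf 1^\top$. A *frame* is a matrix $P$ with orthonormal columns, and $Q=I-PP^\top$.

### 3.1 A full-rank update can point uphill

Take $m=n$, $r=1$ and $G=J+I$. The SVD frame is $P=\mathbf 1/\sqrt n$. The residual is $I-J/n$, whose sign is $2I-J$. With $\varepsilon=0$, Adam's first output is $\operatorname{sign}(P^\top G)$. Hence
$$U=J/\sqrt n+\lambda(2I-J),\qquad \langle G,U\rangle=(n+1)\sqrt n-\lambda n(n-3).$$
For $\lambda=1$ and $n\ge6$ this is negative. *The sign inflates many small residual entries into a large step against the leading singular direction.*

### 3.2 Measuring the leakage

Define the leakage of a frame by
$$\ell(P)=\max\{\|P^\top\operatorname{sign}(x)\|_\infty:\ P^\top x=0\}.$$
With $Z=P^\top G$ and $R=QG$, every column of $R$ lies in $\ker P^\top$. Therefore
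$$\langle G,\operatorname{sign}R\rangle=\|R\|_1+\langle Z,P^\top\operatorname{sign}R\rangle\ge\|R\|_1-\ell(P)\|Z\|_1.\tag{1}$$

**Proposition 3.1.** *For each $1\le r<n$, the supremum of $\ell(P)$ over rank-$r$ frames is $\sqrt{n-1}$. Moreover, $\ell(P)=0$ if and only if $\ker P^\top$ has a basis of $\{0,\pm1\}$-vectors with disjoint supports.*

The proof is in Appendix A. *Coordinate frames have no leakage, and very few subspaces share this property.*

## 4 Variants of Gradient Splitting

**State-full optimizer.** A *round* is a block of $T$ steps that share a frame. If an entry has received $z_1,\dots,z_t$ in the current round, restarted and bias-corrected Adam returns
$$\frac{\sum_i\pi_iz_i}{(\sum_i\pi_i'z_i^2)^{1/2}+\varepsilon},\qquad \pi_i\propto\beta_1^{t-i},\quad\pi_i'\propto\beta_2^{t-i}.\tag{2}$$
Here $\pi$ and $\pi'$ are probability vectors, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\varepsilon\ge0$, and $0/0=0$. From now on, "Adam" means (2).

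A state-full rule is *$B$-bounded* if $\|V_k\|_\infty\le B$ always holds. By Cauchy–Schwarz, Adam is $B$-bounded with
$$B^2=\max_{t\le T}\sum_i\pi_i^2/\pi_i'\ge1.$$
For $(\beta_1,\beta_2,T)=(0.9,0.999,200)$ we have $B^2<11$. The pseudocode of Zmushko et al. clears the moments but keeps a global bias-correction counter. That rule is $B/\sqrt{1-\beta_2}$-bounded, so our results for bounded rules cover it too.

**Projection type.** *SVD projection* takes the top $r$ left singular vectors of the first gradient of the round. *Random projection* draws a uniformly distributed frame, independently of the past. Blockwise, columnwise and RandK selection are *coordinate projections*: flatten the parameters so that $m=1$, and let $P$ consist of coordinate vectors.

**State-free correction.** The *corrected variant* replaces the direction in line 5 by
$$U_k=P_kV_k+\lambda Q_k\operatorname{sign}(R_k).\tag{3}$$
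It costs two more multiplications by the frame and stores nothing new.

## 5 Theoretical Results

### 5.1 Notation and Preliminaries

For a $B$-bounded rule, both variants satisfy $\|U_k\|\le M:=B\sqrt{rm}+\lambda\sqrt{nm}$. We write $\Sigma_K=\sum_{k\le K}\alpha_k$.

**Assumption 5.1.**
1. **Smoothness:** $\nabla f$ is $L$-Lipschitz.
2. **Lower bound:** $\Delta:=f(W_1)-\inf f<\infty$.
3. **Gradient accuracy:** $\mathbb E\|G_k-\nabla f(W_k)\|\le\sigma$ for all $k$.

Let $\mathcal G_K=\frac1K\sum_{k\le K}\mathbb E\|\nabla f(W_k)\|$. Consider Adam with $\varepsilon=0$, exact gradients and a constant step $\alpha$. We call $\lambda$ *safe* for a projection rule if $\lim_{\alpha\to0}\limsup_K\mathcal G_K=0$ for every $f$ and $W_1$ satisfying Assumption 5.1.

### 5.2 Convergence of Algorithm 1

**Theorem 5.2.** *Let Assumption 5.1 hold, let the state-full rule be Adam, and let $\alpha_k=\alpha$.*

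*(a) If all frames satisfy $\ell(P_k)\le\ell$ and $\lambda\ell<1$, then*
$$\min\{\lambda,1-\lambda\ell\}\,\mathcal G_K\le\frac{\Delta}{\alpha K}+C(L\alpha M+2\sigma)+rm\varepsilon,$$
*where $C=M+(B+1)(T-1)\sqrt{rm}$.*

*(b) The corrected variant satisfies this bound with $\ell=0$, for arbitrary frames and every $\lambda>0$.*

*(c) With random projection and $\sigma=0$, the uncorrected method satisfies $\mathcal G_K\le C'(\Delta/(\alpha K)+L\alpha+\varepsilon)$ for every $\lambda>0$. Here $C'$ depends only on $n,m,r,T,B,\lambda$.*

See Appendix A for the proof. For $\sigma=\varepsilon=0$ and $\alpha\asymp K^{-1/2}$, each part gives $\mathcal G_K=O(K^{-1/2})$. By Proposition 3.1, part (a) applies to every projection rule when $\lambda<1/\sqrt{n-1}$.

### 5.3 Divergence above the threshold

In the rest of Section 5, gradients are exact and the projection is SVD, unless we say otherwise.

**Theorem 5.3.** *Let $1\le r<\min\{n,m\}$ and $T\ge1$. Assume one of the following:*

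*(i) the state-full rule is $B$-bounded and $\lambda\sqrt{n-1}>B$;*

*(ii) the state-full rule is Adam and $\lambda\sqrt{n-1}>1$.*

*Then there are a matrix $A$ and constants $\gamma,\eta,c>0$ with the following property. Let $0<\nu\le\gamma/M$, let $0\le\mu\le\eta\nu$, and set*
$$f(W)=\tfrac12\langle A,W\rangle^2+\tfrac\mu2\|W\|^2.$$
*Every run with $|\langle A,W_1\rangle|>\nu\|W_1\|$ satisfies*
$$|\langle A,W_{k+1}\rangle|\ge|\langle A,W_k\rangle|+\gamma\alpha_k\qquad\text{for all }k.$$
*In case (i) the step sizes are arbitrary. In case (ii) we require $\sup_k\alpha_k\le c|\langle A,W_1\rangle|$.*

The proof is in Appendix B. The theorem gives $f(W_{K+1})\ge\gamma^2\Sigma_K^2/2$, so reducing the step size only slows the divergence.

For $\mu=0$, the objective is least squares with one measurement. Since $\nu$ can be arbitrarily small, *the loss increases at every step from every non-optimal start*. For $\mu>0$, the objective is strongly convex. Given any initialization with a density, small $\nu$ and $\mu$ make the condition on $W_1$ hold with probability arbitrarily close to one.

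Table 1 collects the resulting thresholds. Its fixed-frame lower bound is also proved in Appendix B.

**Table 1.** Ratios below the listed value are safe, and ratios above it are not.

| Projection | Critical $\lambda$ |
|---|---|
| SVD, any rank $r<\min\{n,m\}$ | $1/\sqrt{n-1}$ |
| A fixed frame $P$ | $1/\ell(P)$ |
| Blockwise, columnwise, RandK | $\infty$ |
| Random, redrawn every round | $\infty$ |
| Any projection, with correction (3) | $\infty$ |

At width $n=768$, the SVD threshold is about $0.036$. Spending more memory on the rank does not raise it. At a safe ratio, the entire sign step has norm at most $\sqrt{nm/(n-1)}$, roughly that of a single row of $\pm1$ Adam outputs. Correction (3) avoids this restriction on the state-free step.

### 5.4 Divergence on well-conditioned problems

The quadratics of Theorem 5.3 may be ill-conditioned. For wide matrices, this is unnecessary.

**Theorem 5.4.** *Let $m=n$.*

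*(a) Let $n\ge100$ and $r=1$, and let the state-full rule be $B$-bounded with $\lambda\sqrt n\ge25B$. The quadratic*
$$f(W)=\tfrac12\|W\|^2+\frac4{n^2}\operatorname{tr}(W)\langle J,W\rangle$$
*is strongly convex, with condition number at most $(\sqrt n+4)/(\sqrt n-4)$. From a nonempty open convex cone of starts, for every $T$ and all step sizes,*
$$\|\nabla f(W_{K+1})\|\ge0.9\,\lambda n\,\Sigma_K.$$

*(b) Use Adam, and fix its parameters, $T$ and $\lambda$. For all large $n$ and every $r\le n/2$, there is a strongly convex quadratic with condition number $1+O(n^{-1/2})$ and the following property. For each $\bar\alpha>0$, there is a start from which all runs with $\alpha_k\le\bar\alpha$ satisfy $\|\nabla f(W_{K+1})\|\ge0.45\,\lambda n\,\Sigma_K$.*

Even the isotropic quadratic, which Zmushko et al. use as a toy problem, admits a divergent trajectory.

**Theorem 5.5.** *Let $f(W)=\frac12\|W\|^2$, let $m=n$ be a multiple of $3$, and let $r=1$. Use Adam with any period $T$ and $\lambda\sqrt n>3B$. Let $(\alpha_k)$ be a strictly convex sequence tending to zero. Then there is a start with $\|W_1\|_\infty\le4\lambda\alpha_1$ such that*
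$$\|W_{K+1}\|\ge(\lambda n/3-B\sqrt n)\,\Sigma_K\qquad\text{for all }K.$$

Both proofs are in Appendix C. Theorem 5.5 gives divergence for $\alpha_k=\alpha k^{-p}$ with $0<p\le1$. Along its trajectory, three groups of residual entries take turns being positive, so two thirds of the signs are negative at every step. The residual tends to zero while its signs push the weights to infinity.

### 5.5 Other optimizers

Replacing the sign by clipping or by a fractional power does not remove the obstruction. Neither does returning to the momentum rule (SGDM) of the original theorem, whose output is an exponential moving average of its inputs.

**Theorem 5.6.** *In each setting below, there are a smooth convex $f$ with a minimizer, a constant $\gamma>0$, and a half-space of starts from which $f(W_{k+1})\ge f(W_k)+\gamma\alpha_k$ for all $k$ and all step sizes.*

*(a) The sign is replaced by an entrywise nonlinear map $\psi$ with $x\psi(x)\ge0$. The state-full rule is $B$-bounded, $m=n$ is a multiple of $3$, $r\le n-2$, and $c_\psi\lambda\sqrt n>B$. Here $c_\psi>0$ depends only on $\psi$.*

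*(b) The sign is kept, $r<\min\{n,m\}$, and $\lambda>0$ is arbitrary. The state-full rule is SGDM, or Adam with $\varepsilon>0$.*

The proof is in Appendix D. In the Adam case of part (b), the gradient has norm proportional to $\varepsilon$. An $\varepsilon$ term in Theorem 5.2(a) is therefore necessary.

## 6 Conclusion

Each structural restriction in FRUGAL's theorem can be relaxed separately. Earlier work handles dense projections with a linear residual step, and Theorem 5.2 handles the sign step with coordinate projections and accurate gradients. Relaxing both introduces a sharp limit of $1/\sqrt{n-1}$ on the learning-rate ratio for restarted Adam. This supports the blockwise default, which Zmushko et al. chose for its efficiency. With SVD projection, correction (3) restores the guarantee at every ratio.

## References

- Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., Anandkumar, A. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
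- Chen, X., et al. Fira: Can we achieve full-rank training of LLMs under low-rank constraint? arXiv:2410.01623, 2024.
- Gonon, A., Muşat, A.-A., Boumal, N. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.
- He, Y., Li, P., Hu, Y., Chen, C., Yuan, K. Subspace optimization for large language models with convergence guarantees. ICML, 2025.
- Karimireddy, S. P., Rebjock, Q., Stich, S., Jaggi, M. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
- Kingma, D., Ba, J. Adam: A method for stochastic optimization. ICLR, 2015.
- Nguyen, T. H., Nguyen, H. L. Lean and mean adaptive optimization via Subset-Norm and Subspace-Momentum with convergence guarantees. ICML, 2025.
- Parshakova, T., Khaled, A., Crawshaw, M., Garrigos, G., Gower, R. M. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
- PreFira: Historical prescaling for subspace optimization. arXiv:2612.27732, 2026.
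- Reddi, S., Kale, S., Kumar, S. On the convergence of Adam and beyond. ICLR, 2018.
- Smirnova, M., Kravatskiy, A. Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback. arXiv:2607.29674, 2026.
- Sun, R., Wei, E. Pro-KLShampoo: Projected KL-Shampoo with whitening recovered by orthogonalization. arXiv:2605.06316, 2026.
- Yang, S., et al. Memory-efficient subspace optimization with residual correction: From momentum SGD to Muon. arXiv:2610.19844, 2026.
- Zhao, J., et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. ICML, 2024.
- Zmushko, P., Beznosikov, A., Takáč, M., Horváth, S. FRUGAL: Memory-efficient optimization by reducing state overhead for scalable training. ICML, 2025. arXiv:2411.07837.

## A Convergence Theory

### A.1 Proof of Proposition 3.1

Let $u$ be a column of $P$, let $P^\top x=0$, and put $s=\operatorname{sign}x$. Since $\sum_iu_is_i|x_i|=0$, at least one product $u_is_i$ is nonpositive. Cauchy–Schwarz on the other $n-1$ terms gives $u^\top s\le\sqrt{n-1}$. The same holds for $-x$, so $\ell(P)\le\sqrt{n-1}$.

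For $\delta>0$, define the orthogonal vectors
$$u=\frac{(1,\dots,1,\delta)^\top}{\sqrt{n-1+\delta^2}},\qquad p=(-\delta,\dots,-\delta,n-1)^\top.\tag{4}$$
As $\delta\to0$, we have $u^\top\operatorname{sign}p\to-\sqrt{n-1}$. Extending $u$ to a rank-$r$ frame orthogonal to $p$ shows that the bound is sharp.

Let $\mathcal V=\ker P^\top$. Then $\ell(P)=0$ means $\operatorname{sign}(\mathcal V)\subseteq\mathcal V$, which holds whenever $\mathcal V$ has the stated basis.

Conversely, assume this inclusion. The nonzero vectors of inclusion-minimal support span $\mathcal V$, and two such vectors with equal support are proportional. Each is therefore proportional to its own sign. Suppose two of them, $x$ and $y$, have different but intersecting supports. For small $\theta>0$, the vector $\operatorname{sign}(x+\theta y)-\operatorname{sign}x\in\mathcal V$ has support $\operatorname{supp}y\setminus\operatorname{supp}x$. This is a nonempty proper subset of $\operatorname{supp}y$, a contradiction. ∎

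### A.2 Proof of Theorem 5.2

We follow the descent argument for signSGD of Bernstein et al. (2018), after comparing Adam with a sign step.

**Lemma A.1.** *If $|z_i-z_t|\le D$ for all $i\le t$, then the output $a$ of (2) satisfies $z_ta\ge|z_t|-(B+1)D-\varepsilon$.*

*Proof.* If $|z_t|\le D$, use $z_ta\ge-BD$. Otherwise all inputs have the same sign, and
$$z_ta\ge|z_t|\frac{|z_t|-D}{|z_t|+D+\varepsilon}\ge|z_t|-2D-\varepsilon.$$
The claim follows because $B\ge1$. ∎

**Parts (a) and (b).** Put $\xi_k=G_k-\nabla f(W_k)$. Smoothness gives
$$f(W_{k+1})\le f(W_k)-\alpha\langle G_k,U_k\rangle+\alpha M\|\xi_k\|+\tfrac12L\alpha^2M^2.\tag{5}$$
Let $t$ be the first step of the round containing $k$, and let $D_k=\sum_{l=t}^{k-1}\|Z_{l+1}-Z_l\|_1$. Then
$$\mathbb ED_k\le(T-1)\sqrt{rm}\,(L\alpha M+2\sigma).$$
Applying Lemma A.1 entrywise and using (1),
$$\langle G_k,U_k\rangle\ge(1-\lambda\ell)\|Z_k\|_1+\lambda\|R_k\|_1-(B+1)D_k-rm\varepsilon.$$
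For variant (3) this holds with $\ell=0$, because $\langle G_k,Q_k\operatorname{sign}R_k\rangle=\|R_k\|_1$.

Next, $\|Z_k\|_1+\|R_k\|_1\ge\|G_k\|\ge\|\nabla f(W_k)\|-\|\xi_k\|$, and $\min\{\lambda,1-\lambda\ell\}\le1\le M$. Substituting into (5), taking expectations and summing over $k$ gives the bound.

**Part (c).** For a uniformly random frame, define
$$\omega(\theta)=\sup_{\|x\|=\|y\|=1}\Pr(|x^\top Qy|\le\theta).$$
We first show that $\omega(\theta)\to0$ as $\theta\to0$. For fixed $x,y$, the function $x^\top Qy$ is analytic on the connected Grassmannian. It is not identically zero. Indeed, its mean is nonzero if $x^\top y\ne0$. If $x^\top y=0$, it equals $1/2$ when $Q$ fixes $x+y$ and annihilates $x-y$. It therefore vanishes with probability zero.

If $\omega$ did not tend to zero, compactness would give $(x_i,y_i)\to(x,y)$ and $\theta_i\to0$ such that $\Pr(|x^\top Qy|\le\theta_i+\|x_i-x\|+\|y_i-y\|)$ stays bounded away from zero. This is impossible. Fix $\theta>0$ with $2\lambda\sqrt n\,\omega(\theta)\le r/(2n)$.

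Condition on the past before the frame is drawn at step $t$. Throughout the round, $\|G_k-G_t\|\le D:=L\alpha MT$. By Lemma A.1,
$$\langle G_k,U_k\rangle\ge\|P^\top G_t\|_1+\lambda\langle G_t,\operatorname{sign}(QG_k)\rangle-O(D+\varepsilon).\tag{6}$$
Let $g\ne0$ be a column of $G_t$, and let $g'$ be the same column of $G_k$. Then
$$\mathbb E\|P^\top g\|_1\ge\mathbb E\|P^\top g\|^2/\|g\|=(r/n)\|g\|.$$
Write $Qg=ag+w$ with $w\perp g$, so that $a=\|Qg\|^2/\|g\|^2\ge0$. Conjugating $Q$ by $2gg^\top/\|g\|^2-I$ shows that $(a,w)$ and $(a,-w)$ have the same law. Since
$$g_i[\operatorname{sign}(ag_i+w_i)+\operatorname{sign}(ag_i-w_i)]\ge0,$$
we obtain $\mathbb E\langle g,\operatorname{sign}Qg\rangle\ge0$.

The signs of $Qg'$ and $Qg$ agree wherever $|(Qg)_i|>D$. Hence
$$\mathbb E\langle g,\operatorname{sign}Qg'\rangle\ge-2\|g\|_1\,\omega(D/\|g\|)\ge-2\sqrt n\,\big(\omega(\theta)\|g\|+D/\theta\big).$$
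The last step considers the cases $D/\|g\|\le\theta$ and $\|g\|<D/\theta$ separately. Summing over columns in (6) gives
$$\mathbb E\langle G_k,U_k\rangle\ge\frac r{2n}\mathbb E\|G_k\|-O(D+\varepsilon).$$
Summing (5) over $k$ finishes the proof. ∎

## B Divergence above the Threshold

### B.1 Proof of Theorem 5.3

Put $b=B$ in case (i). In case (ii), choose $b\in(1,\lambda\sqrt{n-1})$.

**The matrix.** Take $u,p$ from (4). In $\mathbb R^m$, define the orthogonal vectors
$$v=\frac{(1,\delta,\dots,\delta)^\top}{\sqrt{1+(m-1)\delta^2}},\qquad q=((m-1)\delta,-1,\dots,-1)^\top.$$
Both $\|v\|_1$ and $v^\top\operatorname{sign}q$ tend to $1$ as $\delta\to0$.

Since $r<\min\{n,m\}$, we can choose orthonormal $u^{(2)},\dots,u^{(r)}$ orthogonal to $u,p$, and orthonormal $v^{(2)},\dots,v^{(r)}$ orthogonal to $v,q$. For $0<\delta<1$, set
$$A=uv^\top+\sum_{i=2}^r\frac\delta i\,u^{(i)}v^{(i)\top}+\frac\delta{r+1}\,\frac{pq^\top}{\|p\|\|q\|}.$$
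The nonzero singular values of $A$ are distinct. Its SVD frame is $P_*=[u,u^{(2)},\dots,u^{(r)}]$, up to column signs. The residual has no zero entries, and its sign is $S=\operatorname{sign}(p)\operatorname{sign}(q)^\top$.

For a frame $P$, define
$$\Gamma(P)=-\lambda\langle A,S\rangle-b\|(P^\top A)_{1,:}\|_1-B\sum_{i\ge2}\|(P^\top A)_{i,:}\|_1.$$
Then
$$\Gamma(P_*)=-\lambda(u^\top\operatorname{sign}p)(v^\top\operatorname{sign}q)-b\|v\|_1+O(\delta)\ \longrightarrow\ \lambda\sqrt{n-1}-b>0.$$
Fix $\delta$ with $2\gamma:=\Gamma(P_*)>0$.

**Perturbations.** Singular vectors of simple singular values are continuous up to sign. So there is $\eta>0$ with the following property. Whenever $A'$ and $A''$ are within $\eta$ of $A$, and $P$ is an SVD frame of $A'$,
$$\operatorname{sign}(QA'')=S,\qquad\Gamma(P)\ge\gamma.\tag{7}$$
In case (ii), put $\chi=b^{1/3}$ and $c=(\chi-1)/(TM\|A\|)$. All entries of $v$ are positive, so we may shrink $\eta$ until also
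$$\chi^{-1}v_j\le|(P^\top A'')_{1j}|\le\chi v_j\qquad\text{for all }j.\tag{8}$$

**Induction.** Let $e_l=\langle A,W_l\rangle$. Suppose that $|e_1|\le\dots\le|e_k|$ and that $|e_l|>\nu\|W_l\|$ for all $l\le k$. Then
$$G_l=e_l(A+\mu W_l/e_l),\qquad\|\mu W_l/e_l\|\le\eta.$$
By (7), $\operatorname{sign}R_k=\operatorname{sign}(e_k)S$.

The entries in the first row of $V_k$ are bounded by $b$. In case (i) this is the hypothesis. In case (ii), the output (2) has magnitude at most $\max_i|z_i|/\min_i|z_i|$. By (8), this is at most
$$\chi^2\Big(1+\frac{TM\|A\|\sup_l\alpha_l}{|e_1|}\Big)\le\chi^3=b.$$
Consequently,
$$\operatorname{sign}(e_k)e_{k+1}=|e_k|-\alpha_k\big[\operatorname{sign}(e_k)\langle P_k^\top A,V_k\rangle+\lambda\langle A,S\rangle\big]\ge|e_k|+\alpha_k\Gamma(P_k).$$
Thus $|e_{k+1}|\ge|e_k|+\gamma\alpha_k>\nu(\|W_k\|+M\alpha_k)\ge\nu\|W_{k+1}\|$, which closes the induction. ∎

### B.2 A fixed frame

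Suppose $P_k=P$ for all $k$, and choose $1<b<\lambda\ell(P)$. Take a signed column $u$ of $P$ and $x\in\ker P^\top$ with $u^\top\operatorname{sign}x=-\ell(P)$. Let $A$ have first column $u+\delta x$ and zeros elsewhere, and let $f=\frac12\langle A,W\rangle^2$.

The matrix $P^\top A$ has a single nonzero entry, equal to $\pm1$. For $e_1\ne0$ and sufficiently small steps, the induction above bounds Adam's output at this entry by $b$. It gives
$$|e_{k+1}|\ge|e_k|+\alpha_k\big(\lambda\ell(P)-\lambda\delta\|x\|_1-b\big).$$
The coefficient is positive for small $\delta$, so $\lambda$ is not safe. ∎

## C Well-Conditioned Examples

### C.1 Proof of Theorem 5.4(a)

The gradient is the linear map
$$H(W)=W+\frac4{n^2}\big(\langle J,W\rangle I+\operatorname{tr}(W)J\big).$$
Its eigenvalues are $1$ and $1+4/n\pm4/\sqrt n$, which gives the condition number. Direct substitution yields
$$H(J-2I)=(1-4/n)(J+2I).\tag{9}$$
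For $\tau>0$, define
$$\mathcal K_\tau=\big\{\tau(\mathbf 1y^\top+bI+E):\ \|y-\mathbf 1\|_\infty<0.05,\ |b-2|<0.2,\ \|E\|_\infty<0.05/n\big\}.$$
These sets are open and convex, and $\mathcal K_\tau+\mathcal K_{\tau'}\subseteq\mathcal K_{\tau+\tau'}$. Their union $\mathcal K$ is an open convex cone. We show that the gradient never leaves it.

**Step 1: the frame.** Every $G\in\mathcal K_1$ has positive entries. By Perron–Frobenius, its top singular value is simple and has positive left and right singular vectors $u,v$. Scale each to have entries of mean one.

Then $\|Ev\|_\infty$ and $\|E^\top u\|_\infty$ are at most $0.05$. Write $Gv=su$ and $G^\top u=s'v$. Taking means gives $s,s'\ge0.95n$.

Put $w=u-\mathbf 1$, $X=n\|w\|_\infty$ and $Y=\|v-\mathbf 1\|_\infty$. Subtracting the means from the two equations and using $n\ge100$ gives
$$0.95X\le2.2Y+0.1,\qquad0.95Y\le0.101+0.00022X.$$
Hence $\|w\|_\infty\le0.36/n$.

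**Step 2: the signs.** For this $u$ we have $n\le\|u\|^2\le1.0001n$. Every entry of $uu^\top/\|u\|^2$ therefore lies in $[0.99/n,1.01/n]$, and $\|Qx\|_\infty\le2.01\|x\|_\infty$ for all $x$.

Take any $\widetilde G=\mathbf 1y^\top+bI+E\in\mathcal K_1$, possibly different from $G$. Since $Q\mathbf 1=-Qw$,
$$Q\widetilde G=bQ+Q(E-wy^\top).$$
The entries of the second term have magnitude at most $2.01(0.05+0.378)/n<1/n$. The first term has diagonal entries above $1$ and off-diagonal entries below $-1.7/n$. Thus $\operatorname{sign}(Q\widetilde G)=2I-J$. By scaling, this holds for all $G,\widetilde G\in\mathcal K$.

**Step 3: the update.** If all gradients so far lie in $\mathcal K$, then
$$U_k=ua^\top+\lambda(2I-J),\qquad\|a\|_\infty\le B/\sqrt n\le0.04\lambda.$$
Put $\lambda'=\lambda(1-4/n)\ge0.96\lambda$. By (9),
$$-H(U_k)=\lambda'(J+2I)-\mathbf 1\Big(a+\frac{4u^\top a}{n^2}\mathbf 1\Big)^\top-\frac{4\,\mathbf 1^\top a}nI-wa^\top.$$
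After division by $\lambda'$, the last three terms perturb $y$, $b$ and $E$ by at most $0.044$, $0.17$ and $0.015/n$, respectively. So $-H(U_k)\in\mathcal K_{\lambda'}$.

For $W_1\in H^{-1}(\mathcal K)$, induction now gives $G_k\in\mathcal K_{\tau_k}$ with $\tau_{k+1}=\tau_k+\lambda'\alpha_k$. Finally, $\|G_k\|\ge\langle J,G_k\rangle/n\ge0.95n\tau_k$. ∎

### C.2 Proof of Theorem 5.4(b)

We embed the previous example and supply $r-1$ additional singular directions. Let $N=n-r+1\ge n/2$. In this proof, $J$, $I$, $H$, $\mathcal K_\tau$ and $\lambda'$ refer to dimension $N$.

Let $W'$ be the leading $N\times N$ block of $W$, and let $d\in\mathbb R^{r-1}$ list the remaining diagonal entries. Put $c_0=3+2B/\lambda$, and choose a vector $c$ with $c_0\le c_1<\dots<c_{r-1}\le2c_0$. Define
$$f(W)=\tfrac12\|W\|^2+N^{-2}\langle J,W'\rangle\big(4\operatorname{tr}W'+c^\top d\big).$$
The Hessian differs from the identity by at most $2N^{-1}(16N+4c_0^2r)^{1/2}=O(n^{-1/2})$ in operator norm.

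Write $(W',d)$ for the block-diagonal matrix with blocks $W'$ and $\operatorname{Diag}(d)$. For large $n$, the gradient maps the space of these matrices bijectively onto itself:
$$\nabla f(W',d)=(G',g),\qquad G'=H(W')+\frac{c^\top d}{N^2}J,\qquad g=d+\frac{\langle J,W'\rangle}{N^2}c.$$
Choose $W_1$ so that $G_1=\tau_1(J+2I,c)$, with $\tau_1$ specified below. Put $\tau_{k+1}=\tau_k+\lambda'\alpha_k$. We claim that $G_k=(G_k',g_k)$, where
$$G_k'\in\mathcal K_{\tau_k},\qquad2.5\tau_k<g_{k,1}<\dots<g_{k,r-1}<3c_0\tau_k.\tag{10}$$

Assume this through step $k$. A matrix in $\mathcal K_\tau$ has top singular value at least $0.95N\tau$. It is within $2.25\tau$ of a rank-one matrix in operator norm, so its second singular value is at most $2.25\tau$. For large $n$, the SVD frame therefore consists of the vector from Step 1 and the last $r-1$ coordinate vectors, up to normalization, signs and order.

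Adam is odd, and it returns zero on an entry whose inputs are all zero. By Step 2,
$$U_k=\big(ua^\top+\lambda(2I-J),\ h\big),$$
where $h_i\in(0,B]$ is Adam's output on the inputs $g_{l,i}$ of the current round.

The increment $(G'_{k+1}-G'_k)/\alpha_k$ is that of Step 3, minus $N^{-2}(c^\top h)J$. This extra term perturbs $y$ by $O(1/n)$, which fits within the slack $0.05-0.044$. Hence $G'_{k+1}\in\mathcal K_{\tau_{k+1}}$.

For the other block,
$$\frac{g_{k+1}-g_k}{\alpha_k}=sc-h,\qquad s=\lambda\Big(1-\frac2N\Big)-\frac{\mathbf 1^\top a}N\in[0.94\lambda,1.04\lambda].$$
Each entry of $sc-h$ lies in $[2.8\lambda,2.08c_0\lambda]$. This preserves the outer inequalities in (10).

It remains to preserve the ordering. Within a round, the inputs $g_{l,i}$ exceed $2.5\tau_1$ and vary by at most $3c_0\lambda T\bar\alpha$. By (2),
$$|h_i-1|\le\frac{3c_0\lambda T\bar\alpha+\varepsilon}{2.5\tau_1}.$$
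Choose $\tau_1$ so that the right side is below $0.47\lambda(c_{j+1}-c_j)$ for every $1\le j\le r-2$. The entries of $sc-h$ are then increasing, which proves (10). The bound follows from $\|G_k\|\ge0.95N\tau_k$. ∎

### C.3 Proof of Theorem 5.5

The differences $\alpha_k-\alpha_{k+1}$ decrease strictly to zero, so they are positive. For $k\ge1$, define
$$b_{k-1}=\sum_{i\ge0}(\alpha_{k+3i}-\alpha_{k+3i+1}).$$
This sequence is positive and strictly decreasing, and $\alpha_k=b_{k-1}+b_k+b_{k+1}$.

For $k$ modulo $3$, let $\Pi_k$ be the indicator matrix of the positions $(i,j)$ with $i-j\equiv k\pmod 3$. These three matrices sum to $J$, and each has all row and column sums equal to $n/3$. Set
$$F_k=\frac{2\lambda}3\Big[(2b_{k-1}+b_k)\Pi_k+(b_k-b_{k-1})\Pi_{k+1}-(b_{k-1}+2b_k)\Pi_{k+2}\Big].$$
The coefficients sum to zero, so $F_k\mathbf 1=F_k^\top\mathbf 1=0$. Also $\|F_k\|_\infty<2\lambda\alpha_1$. The coefficients have signs $(+,-,-)$, and hence
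$$\operatorname{sign}F_k=-\tfrac13J+\tfrac23(2\Pi_k-\Pi_{k+1}-\Pi_{k+2}).$$
Substituting $\alpha_k=b_{k-1}+b_k+b_{k+1}$ and comparing coefficients gives
$$F_k-\alpha_k\lambda\operatorname{sign}F_k=F_{k+1}+\tfrac13\alpha_k\lambda J.\tag{11}$$

Start at $W_1=2\lambda\alpha_1J+F_1$. Suppose $W_l=y_lJ+F_l$ with $y_l\ge2\lambda\alpha_1$ for all $l\le k$. Since $\|F_l\|<ny_l$, the SVD frame is $\pm\mathbf 1/\sqrt n$, and $R_k=F_k$.

All entries of $Z_l$ are equal, so all entries of Adam's output are equal. Thus $P_kV_k=a_kJ/\sqrt n$ for a scalar $a_k$ with $|a_k|\le B$. By (11),
$$W_{k+1}=y_{k+1}J+F_{k+1},\qquad y_{k+1}\ge y_k+\alpha_k(\lambda/3-B/\sqrt n).$$
This closes the induction, and $\|W_{K+1}\|\ge ny_{K+1}$. ∎

## D Proof of Theorem 5.6

Let $\varphi(e)=e^2/2$ for $|e|\le1$, and $\varphi(e)=|e|-1/2$ otherwise. We use $f(W)=s\,\varphi(\langle A,W\rangle)$ with $s>0$. On the half-space $\langle A,W\rangle\ge1$, this function is affine with gradient $sA$. It therefore suffices to bound $-\langle A,U_k\rangle$ below by a positive constant whenever all gradients so far equal $sA$.

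**Part (a).** There are numbers with $x+y+z=0$ and $\bar\psi:=(\psi(x)+\psi(y)+\psi(z))/3\ne0$. Otherwise $\psi$ would be additive and nonnegative on $(0,\infty)$, hence linear. Put $c_\psi=|\bar\psi|$.

Let $R=x\Pi_0+y\Pi_1+z\Pi_2$, with $\Pi_i$ as in Appendix C.3. This matrix has zero row and column sums and rank at most two. Since $r\le n-2$, we can choose a matrix $F$ of rank $r-1$ such that:

- its column space is orthogonal to those of $J$ and $R$;
- its row space is orthogonal to those of $J$ and $R$;
- its nonzero singular values exceed $\|R\|$.

Take $s=1$ and $A=-t\operatorname{sign}(\bar\psi)J+F+R$. For large $t$, the residual of $A$ is exactly $R$. As $t\to\infty$,
$$\langle A,\psi(R)\rangle=-tc_\psi n^2+O(1),\qquad\|P^\top A\|_1=tn^{3/2}+O(1).$$
Hence $-\langle A,U_k\rangle\ge tn^{3/2}(c_\psi\lambda\sqrt n-B)-O(1)$, uniformly in $k$. This is positive for large $t$.

**Part (b).** Take $A$ from Appendix B.1, case (i), with the bound $B_0=\lambda\sqrt{n-1}/2$. Its operator norm is one, so $\|P^\top(sA)\|_\infty\le s$. The outputs of SGDM are then bounded by $s$, and those of Adam by $s/\varepsilon$. Choose $s=B_0$ or $s=B_0\varepsilon$, respectively. In both cases $-\langle A,U_k\rangle\ge\Gamma(P_*)>0$. ∎

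## E Limitations

These are worst-case results for the method without weight decay. They do not show that leakage harms language-model training, and we have not tested correction (3) experimentally. The main experiments of Zmushko et al. use coordinate projections, which have no leakage.

The exact threshold concerns the restarted rule (2), and we do not treat equality at the threshold. Theorems 5.4(b) and 5.5 use specially structured starts. We do not know whether an open set of starts can diverge on $\frac12\|W\|^2$. Finally, the bounds in Theorem 5.2 depend on the dimension, and their noise term vanishes only as the gradient estimates become accurate.
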